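# Waiting for cooperation under institutional punishment and optional participation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sasaki (2014, Dyn Games Appl 4:345–362) concluded that any penalty that makes a compulsory public good game bi-stable leads to cooperation once participation is optional. That conclusion relies on random perturbations that are not modelled, and it gives no time scale. Here we prove it for a finite population with a linear imitation rule and uniform random exploration, and we determine the waiting time. We assume that the population size $M$ is large, the exploration rate $\mu$ is small, and full cooperation pays more than opting out. For every penalty in the bi-stable range, the stationary mean frequency of cooperators is at least $1-K\mu-e^{-kM}$, with no relation imposed between $M$ and $\mu$. Except at one critical penalty, the mean time to establish cooperation from a state without cooperators is $M^{-1/2}\mu^{-1-\gamma M\mu}$, up to a factor $e^{O(1+M\mu)}$. The upper bound holds from every state. The constant $\gamma$ is explicit, and it is positive exactly when the per capita penalty is below half the contribution cost. For fixed $M\mu$, the waiting time thus has exact order $M^{1/2+\gamma M\mu}$. Under compulsory participation it is at least exponential in $M$.

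**Keywords** evolutionary game theory · public good games · punishment · optional participation · equilibrium selection · waiting times

## 1 Introduction

Joint enterprises are vulnerable to members who take the benefit and withhold their share, and institutions commonly respond with penalties [1,2]. A moderate penalty turns the dilemma into a coordination problem. It protects a cooperative population, but it cannot convert a population of defectors [3,4].

Optional participation offers a way out, because players can abandon a failed enterprise and start a new one [5,6]. Sasaki *et al.* [3] combined this option with institutional incentives, and Sasaki [4] classified the resulting replicator dynamics. The main conclusion of [4] is that penalties in the whole bi-stable range lead to cooperation from any initial state. In that range, the replicator dynamics still send an open set of states to universal non-participation. The conclusion rests on the observation that an arbitrarily small perturbation can move the population from there into the basin of cooperation. The kind of perturbation matters, however. With steady mutation in an infinite population, the conclusion fails for weak penalties (Appendix B).

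Finite populations with optional participation have mostly been studied in the limit of rare exploration [7–9], or by simulations and approximations [3,10]. Later analyses of institutional incentives treat mixed incentives [11], costs in finite populations [12], and replicator-mutator equilibria [13], with compulsory participation. In imitation models, long-run predictions can depend on the order of the large-population and small-mutation limits [14], and a selected equilibrium may take very long to arrive [15,16]. For the model of [3,4], we know of no selection theorem that is uniform in both limits, and of no sharp estimate of the waiting time. Power laws are known for transitions in heteroclinic networks with hyperbolic saddles and uniformly elliptic noise [17], and for escape from non-hyperbolic equilibria in one dimension [18]. These results do not apply here, since non-participation is a non-hyperbolic corner of a planar system at which the imitation noise vanishes.

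Here we consider $M$ players who imitate by a linear rule and explore at rate $\mu$, where $M$ is large and $\mu$ is small. Let $n$ be the group size, $c$ the contribution, $r$ its multiplier, $\sigma<(r-1)c$ the entrance fee, and $\delta$ the per capita penalty. We prove that cooperation is selected throughout the bi-stable range $c/n<\delta<c$, in any order of limits. For $\delta\ne c/2$, the time $\tau$ needed to establish it from a state without cooperators satisfies

$$
\log \mathbb E\tau=\log\frac1{\mu\sqrt M}+\gamma M\mu\log\frac1\mu+O(1+M\mu),
\qquad \gamma=\frac{(c-2\delta)_+}{(r-1)c-\sigma}. \tag{1}
$$

The upper bound holds from every initial state. The full statement is the Theorem in Sect. 3.5.

## 2 Model

### 2.1 Social dilemmas and social learning

We use the punishment model of [3,4]. A group of $n\ge2$ players is offered a game, which takes place if $m\ge2$ of them accept. Each participant then pays $\sigma>0$. A cooperator (C) also pays $c$, and $rc$ is divided among the other participants. The defectors (D) contribute nothing and share a total penalty $m\delta$. Non-participants (N), and players who find no partner, receive $0$. We assume throughout that

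$$
a:=(r-1)c-\sigma>0,\qquad c/n<\delta<c. \tag{2}
$$

The population contains $X$ cooperators, $Y$ defectors, and $Z$ non-participants, with $X+Y+Z=M$ and frequencies $x,y,z$. The expected payoffs $P_{\rm C}$, $P_{\rm D}$, and $P_{\rm N}=0$ are those of [4] at the current frequencies, so co-players are sampled with replacement.

At rate 1, each player observes a random player and imitates with a probability that is linear in the payoff difference [19]. Each player also adopts each of the other two strategies at rate $\mu>0$. Switches from $i$ to $j$ thus occur at total rate

$$
q_{ij}=Mx_i\left[\tfrac12x_j\bigl(1+\beta(P_j-P_i)\bigr)+\mu\right]. \tag{3}
$$

Here $\beta>0$ is fixed, with $\beta\max|P_i-P_j|<1$. Rescaling $c,\sigma,\delta$ by $\beta$ leaves $\gamma$ unchanged, so we set $\beta=1$. The chain has a unique stationary distribution $\pi$. We fix a tolerance $\eta_0\in(0,1)$ and let $\tau$ be the first time at which $x\ge1-\eta_0$.

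### 2.2 Pay-offs

We use the coordinates $(f,z)$ of [4,6], where $u=x+y$ and $f=x/u$. Put $A=1-z^{n-1}$, so that $u\le A\le(n-1)u$, and put $h(t)=1+t+\dots+t^{n-2}$. By [4, Eqs. (2), (3), (13)],

$$
P_{\rm C}=Ap,\qquad P_{\rm C}-P_{\rm D}=Ad,
$$

where

$$
p=a-rc(1-f),\qquad d=\delta(1+\varphi)-c,\qquad \varphi=f\,\frac{h(f+(1-f)z)}{h(z)}.
$$

Clearly $\varphi\ge f$, $\varphi_f\ge1$, and $f\varphi_f\ge\varphi$. We also use the inequality $\varphi_z\le0$ on the unit square, proved in [4, Eqs. (16)–(19)].

A dot denotes differentiation along the replicator dynamics. Thus $\dot x=xR_{\rm C}$ and $\dot y=yR_{\rm D}$, with $R_{\rm C}=A(zp+yd)$ and $R_{\rm D}=R_{\rm C}-Ad$. Expansion at N gives

$$
\begin{aligned}
R_{\rm C}&=(n-1)[ax-(c+\sigma)y]+O(u^2),\\
R_{\rm D}-R_{\rm C}&=(n-1)[(c-2\delta)x+(c-\delta)y]+O(u^2).
\end{aligned}\tag{4}
$$

From $\dot f=Af(1-f)d$ and $\dot z=-Azu(p-(1-f)d)$ we obtain

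$$
\dot p=A\alpha_0d,\qquad \dot d=A(\alpha_1d+\alpha_2p), \tag{5}
$$

where $\alpha_0=rcf(1-f)$, $\alpha_1=\delta(1-f)(f\varphi_f+zu\varphi_z)$, and $\alpha_2=-\delta zu\varphi_z\ge0$. Moreover,

$$
f\varphi_f+zu\varphi_z\ge\varphi\left(1-zu\frac{h'(z)}{h(z)}\right)=\varphi\left(u+\frac{(n-1)z^{n-1}}{h(z)}\right)\ge 2^{1-n}f.
$$

We can therefore fix $\kappa\in(0,1]$ such that

$$
2\kappa\alpha_0\le\min\{\alpha_1,\ \delta f(1-f)\}. \tag{6}
$$

### 2.3 Drift estimates

We write

$$
\theta=M\mu,\qquad \Theta=1+\theta,\qquad \varepsilon=\sqrt{\Theta/M},\qquad \nu=\varepsilon/u.
$$

Thus $\varepsilon^2=\mu+1/M$, and $\varepsilon$ is small exactly when $M$ is large and $\mu$ is small. The letters $k,K$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, do not depend on $M$, $\mu$, or the state. In all lemmas, $\varepsilon$ is taken sufficiently small after the other constants have been chosen.

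Let $Lg=\sum q\,\Delta g$ be the generator and let $\Gamma g=\sum q\,(\Delta g)^2$, with sums over the six possible switches. Then $Lx_i=\dot x_i+\mu(1-3x_i)$. For $u\ge\varepsilon$, the total jump rate is $O(Mu)$ and the jumps of $(f,z)$ are $O(1/(Mu))$. Hence any fixed function $g(f,z)$ with Lipschitz gradient satisfies

$$
Lg=\dot g+O(\varepsilon\nu). \tag{7}
$$

For $f$ itself, summing the imitation terms exactly gives

$$
Lf=\left(1+\frac{z}{(Mu)^2-1}\right)\dot f+O(\mu/u). \tag{8}
$$

We use two standard facts repeatedly. By Dynkin's formula, if $LV\ge g\ge0$ in a region, then the mean of $\int g\,dt$ up to the exit time is at most the oscillation of $V$. By the strong Markov property, if from every state an attempt has mean duration at most $T$ and success probability at least $P$, then the mean time to success is at most $T/P$. An attempt with several steps is abandoned at the first step that fails.

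## 3 Results

### 3.1 Coordination and persistence

We begin with the time for which an established norm persists.

**Lemma 1.** *If $\eta_0$ is sufficiently small, the mean time to pass from $x\ge1-\eta_0$ to $x<1-2\eta_0$ is at least $e^{kM}/\theta$. In the compulsory game, where only C and D are available, $\mathbb E\tau\ge e^{kM}/\theta$ from the all-defector state, for any $\eta_0\in(0,1)$.*

*Proof.* At $x=1$ we have $P_{\rm C}=a>0$ and $P_{\rm C}-P_{\rm D}=n\delta-c>0$. Hence $R_{\rm C}\ge k(1-x)$ for $x\ge1-2\eta_0$. There, $S=M-X$ satisfies

$$
LS\le2\theta-kS \tag{9}
$$

and jumps at rate at most $S+2\theta$. For a small fixed $\lambda>0$, it follows that $Le^{\lambda S}\le(K\theta-kS)e^{\lambda S}\le K\theta e^{K\theta}$. During the passage, $e^{\lambda S}$ increases by at least $e^{2\lambda\eta_0M}-e^{\lambda\eta_0M}$. Dynkin's formula gives the first claim, since $\theta/M$ is small.

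In the compulsory game, $P_{\rm D}-P_{\rm C}=c-\delta>0$ at $x=0$. The same argument with $X$ in place of $S$ gives the second claim. ∎

### 3.2 Return to non-participation

We next show that the population soon either cooperates or comes within $O(\varepsilon)$ of N. The proof uses the signs of the coefficients in Eq. (5), so it also covers the parameters at which equilibria are degenerate.

**Lemma 2.** *There is a constant $K_0$ such that, from every state, the mean time to leave $\Omega=\{u>K_0\varepsilon,\ x<1-\eta_0\}$ is at most $e^{K\Theta}\varepsilon/\mu$.*

*Proof.* Fix $\eta>0$ so small that $5\eta<\min\{a,\,c-\delta,\,rc\eta_0/2\}$ and that $8\eta\le\kappa\alpha_0$ whenever $-4\eta\le p\le0$. The constants below do not depend on $K_0$, which we take large. In $\Omega$ we have $\nu<1/K_0$.

*Step 1: reaching a state where $p$ and $d$ nearly agree in sign.* Define

$$
\begin{aligned}
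\Omega_+&=\Omega\cap(\{p>a-4\eta\}\cup\{p>\nu,\ d<-\nu\}),\\
\Omega_-&=\Omega\cap(\{p<-\eta\}\cup\{p<-\nu,\ d>\nu\}).
\end{aligned}
$$

The jumps of $p$ are $o(\nu)$, so no jump leads from one of these sets to the other.

On $\Omega_+$, take $V_+=(a-4\eta-p)_+^2-\varepsilon z/x$. By convexity and Eq. (8), the first term has drift at least $k\varepsilon(a-4\eta-p)_+$. The second has drift

$$
L(-\varepsilon z/x)=\varepsilon Apz/x+O(\varepsilon\nu^2)\ge\varepsilon pz-K\varepsilon\nu^2. \tag{10}
$$

If $p\ge a-5\eta$, then $y\le\eta_0/2$ and so $z\ge\eta_0/2$. Hence $LV_+\ge k\varepsilon$ throughout $\Omega_+$. As $V_+$ is bounded, the mean exit time is at most $K/\varepsilon\le K\varepsilon/\mu$.

On $\Omega_-$, put $v=z/(x+\vartheta y)$, so that

$$
\dot v=-vA\,\frac{fp+\vartheta(1-f)(p-d)}{f+\vartheta(1-f)}.
$$

For $f\le\sigma/(rc)$ we have $p\le-c$ and $p-d\le-\delta$. Thus, for a small fixed $\vartheta>0$, we have $\dot v\ge kuv$ wherever $p\le-\eta/2$. On the rest of $\Omega_-$ we have $p<0<d$, and so $\dot v\ge0$.

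Let $\Psi=v+\log(v+B\varepsilon^2)$, with $B$ a large constant. If $z\ge1/2$, then $v$ has order $1/u$ and $L\Psi=\dot\Psi+O(\nu^2)$. If $z<1/2$, the jumps that change $Z$ have total rate $O(M(v+\mu))$ and change $v$ by $O(1/M)$. The other jumps change $v$ by $O(v/M)$. Hence $Lv\ge\dot v+k\mu-K\varepsilon^2v$ and $\Gamma v\le K(v+\mu)/M$. Taylor's formula then gives

$$
L\Psi\ge\Psi'(v)\left[\dot v+k\mu-K\frac{v+\mu}B\right],
\qquad \frac{\mu}{B\varepsilon^2}\le\Psi'(v)(v+\mu)\le K,
$$

with $k,K$ independent of $B$. In both ranges of $z$, therefore, $L\Psi\ge k\mu/(B\varepsilon^2)$ where $p\le-\eta/2$, and $L\Psi\ge-K(B^{-1}+K_0^{-2})$ on the rest of $\Omega_-$.

By convexity and Eq. (8), $L(p+\eta)_+^2\ge k\varepsilon(p+\eta)_+$ on $\Omega_-$. With $B$ now fixed, the bounded function $V_-=(p+\eta)_+^2+\varepsilon\Psi$ satisfies

$$
LV_-\ge k\mu/\varepsilon\quad\text{on }\Omega_-. \tag{11}
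$$

So, within mean time $K\varepsilon/\mu$, the population leaves $\Omega$ or reaches a state with

$$
-\eta\le p\le a-4\eta,\qquad sp\ge-\nu,\qquad sd\ge-\nu
$$

for some sign $s=\pm1$.

*Step 2: making the agreement strict.* Let $p_0$ be the value of $(sp)_+$ at this state. Define

$$
g_2=sp-p_0,\qquad g_1=sd-\kappa g_2,\qquad w=\frac{x}{x+z},\qquad G_i=wg_i,
$$

and take the smoothed minimum

$$
G=\tfrac12\Bigl(G_1+G_2-\sqrt{(G_1-G_2)^2+\varepsilon^2}\Bigr).
$$

Then $0\le\min_iG_i-G\le\varepsilon/2$. The gradient of $G$ is a convex combination of those of the $G_i$, and the same combination of the $G_i$ equals $G+O(\varepsilon)$.

We stop when the population leaves $\Omega$, when $|g_2|\ge3\eta$, or when $G\le-3\varepsilon$. Until then $-4\eta\le p\le a-\eta$. Consequently $\alpha_0\ge k$, $ku\le w\le u$, and $g_i\ge-K\nu$. Initially $G\ge-3\varepsilon/2$.

Since $sd=g_1+\kappa g_2$ and $sp\ge g_2$, Eqs. (5) and (6) give

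$$
\dot g_i\ge A(\kappa\alpha_0(g_i)_+-K\nu),\qquad i=1,2.
$$

Also $\dot w=w(1-w)Ap$, and $p\ge-\kappa\alpha_0/2$ by the choice of $\eta$. Hence $\dot G_i\ge u(k(G_i)_+-K\varepsilon)$. In the variables $(x,y)$, the gradient of $G$ is $O(1)$ and its Hessian is $O(1/\varepsilon)$. Thus $\xi=G/\varepsilon$ satisfies

$$
L\xi\ge u(k\xi_+-K),\qquad \Gamma\xi\le Ku/\Theta,\qquad |\Delta\xi|\le K\varepsilon/\Theta. \tag{12}
$$

Fix a constant $\xi_0$ that is large compared with those in Eq. (12). We need a lower bound on $\Gamma\xi$ for $\xi\le\xi_0$. The vector field $\mathcal V=xy(\partial_x-\partial_y)+xz\,\partial_x$ satisfies

$$
\mathcal Vp=\alpha_0,\qquad \mathcal Vd=\delta\bigl(f(1-f)\varphi_f-xz\varphi_z\bigr)\ge2\kappa\alpha_0,\qquad \mathcal Vw=w(1-w).
$$

So $s\mathcal Vg_i\ge k$, and $s\mathcal VG\ge kw-|G|-K\varepsilon\ge ku$ once $K_0$ is large compared with $\xi_0$. By the Cauchy–Schwarz inequality,

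$$
xy(G_x-G_y)^2+xzG_x^2\ge(\mathcal VG)^2/x\ge ku.
$$

Switches between C and D have total rate at least $Mxy$, and those between C and N at least $Mxz$. Therefore $\Gamma\xi\ge ku/\Theta$ for $\xi\le\xi_0$.

Now define $F$ by $F(-3)=0$ and

$$
F'(\xi)=e^{\Lambda\Theta(\xi-\xi_0)}\quad(\xi\le\xi_0),\qquad F'(\xi)=(\xi_0/\xi)^2\quad(\xi\ge\xi_0),
$$

where $\Lambda$ is a large constant. Then $F\le K$, and one jump changes $F'$ by a factor $1+O(\Lambda\varepsilon)$. For $\xi\le\xi_0-1$, Taylor's formula gives $LF\ge uF'(\xi)(k\Lambda-K)$. For $\xi>\xi_0-1$, we use $F''\ge-2F'$ and obtain $LF\ge uF'(\xi)(k\xi-K)\ge ku\xi F'(\xi)$. Since $u\ge\varepsilon$ and $\xi\le Ku/\varepsilon$, both cases give $LF\ge\varepsilon e^{-K\Theta}$.

The step therefore has mean duration at most $e^{K\Theta}/\varepsilon$. Initially $F\ge e^{-K\Theta}$, so by optional stopping the step ends with $G>-3\varepsilon$ with probability at least $e^{-K\Theta}$. In that event $g_1,g_2\ge-K\nu$. Thus either the population has left $\Omega$, or $g_2\ge3\eta$, in which case $sp\ge3\eta$ and $sd\ge2\kappa\eta$.

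*Step 3: following the flow.* Put $g=(2\kappa\eta-sd)_+^2+(3\eta-sp)_+^2$, which is now $0$. We stop on leaving $\Omega$ or when $g\ge(\kappa\eta)^2$. Until then $sd>\kappa\eta$ and $sp>2\eta$. So $\dot g\le0$ by Eq. (5), and $Lg\le K\varepsilon\nu$ by Eq. (7).

If $s=1$, Eqs. (7) and (10) give $L(f-\varepsilon z/x)\ge ky+k\varepsilon z-K\varepsilon\nu\ge k\varepsilon$. The mean duration is at most $K/\varepsilon$, and the final mean of $g$ is at most $K/K_0$.

If $s=-1$, the population stays in $\Omega_-$, so the mean duration is at most $K\varepsilon/\mu$ by Eq. (11). Equation (8) gives $Lf\le-kuf+K\mu/\varepsilon$, and hence $\mathbb E\int uf\,dt\le K$. Since $g$ vanishes near $f=0$, we have $Lg\le K\varepsilon\nu f=K\nu^2uf$. The final mean of $g$ is at most $K/K_0^2$.

For large $K_0$, Step 3 thus ends outside $\Omega$ with probability at least $1/2$. The three steps form an attempt of mean duration at most $e^{K\Theta}\varepsilon/\mu$ and success probability at least $e^{-K\Theta}$. ∎

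### 3.3 Escape from non-participation

We now estimate the chance that a small group of participants grows into a cooperative population. Put

$$
\rho=1+\gamma,\qquad \omega=(n-1)a,\qquad \chi=\varepsilon^{2\gamma\theta}.
$$

Let $\gamma_1=\min\{\gamma,1\}$ if $\gamma>0$, and $\gamma_1=1$ otherwise. By Eq. (4),

$$
R_{\rm C}=\omega x+O(x^2+y),\qquad R_{\rm D}\le\rho\omega x+K(x^2+y). \tag{13}
$$

Both the upper and the lower bound use functions $\Phi=\psi(x)-\lambda(x)Y$ on $x\ge\varepsilon$, with

$$
|x\psi'|+|x^2\psi''|\le K\Theta,\qquad 0<\lambda\le Kx,\qquad |x\lambda'|+|x^2\lambda''|\le K\lambda. \tag{14}
$$

Writing $J=\Theta+\lambda Y$, we show in Appendix A that

$$
\frac{Le^\Phi}{e^\Phi}=R_{\rm C}x\psi'-\theta\lambda-\lambda Y\left(R_{\rm D}+R_{\rm C}\frac{x\lambda'}\lambda-\frac\lambda2\right)
+O\!\left(J\Bigl(x^2+\frac{\varepsilon^2}x\Bigr)+\frac{\lambda^2yY}x\right). \tag{15}
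$$

**Lemma 3.** *Let $\gamma$ be as in Eq. (1) if $\delta\ne c/2$, and any fixed positive number if $\delta=c/2$. From every state, $\mathbb E\tau\le e^{K\Theta}\varepsilon/(\mu\chi)$.*

*Proof.* By Lemma 2, it suffices to construct an attempt from $u\le K_0\varepsilon$ with mean duration at most $e^{K\Theta}\varepsilon/\mu$ and success probability at least $e^{-K\Theta}\chi$. The first two steps lead to a state with

$$
(xy+\varepsilon^2)/x^{\rho+1}\le\iota, \tag{16}
$$

where the small constant $\iota$ is fixed in Step 3.

*Step 1: founding a group.* We use a Gaussian barrier, as in Hopf's boundary lemma. Let $K_1\ge10$ be a large constant. Put $(\xi_1,\xi_2)=(x,y)/\varepsilon$, and let $\varrho$ be the distance from this point to $(K_1,-1)$. We stop when $\varrho\le2$, which is a success, or when $\varrho\ge K_0+K_1+2$.

Take $\Phi_0=-\Lambda\Theta\varrho^2$. Before stopping, $u=O(\varepsilon)$. The first-order contribution of exploration to $L\Phi_0$ is $2\Lambda\varepsilon\theta(K_1-1)+O(\Lambda\Theta u)$. Selection and the second-order terms contribute $O(\Lambda\Theta u+\Lambda\mu)$. The jumps of $\Phi_0$ are $O(\Lambda\varepsilon)$, and the switches involving N give

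$$
\Gamma\Phi_0\ge k\Lambda^2\Theta\left[x(\xi_1-K_1)^2+y(\xi_2+1)^2-O(\varepsilon^2u)\right]\ge k\Lambda^2\Theta u.
$$

The last inequality holds because $\varrho>2$ and $|\xi_1-K_1|<1$ force $\xi_2>1/2$. For large $\Lambda$, it follows that

$$
e^{-\Phi_0}Le^{\Phi_0}\ge L\Phi_0+\tfrac14\Gamma\Phi_0\ge\varepsilon\theta\ge\mu/\varepsilon.
$$

We have $e^{-K\Theta}\le e^{\Phi_0}\le1$, and initially $\varrho\le K_0+K_1+1$. So the step has mean duration at most $e^{K\Theta}\varepsilon/\mu$, and by optional stopping it succeeds with probability at least $e^{-K\Theta}$. On success, $|x/\varepsilon-K_1|\le2$ and $y\le\varepsilon$. If $\gamma=0$, this gives Eq. (16) for large $K_1$, and we skip Step 2.

*Step 2: keeping defectors rare.* Suppose $\gamma>0$. Take

$$
\psi=2\theta(\rho+1)\log x,\qquad \lambda=2\omega(\rho+1)x.
$$

By Eq. (13), the leading terms in Eq. (15) cancel or are non-negative, so

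$$
e^{-\Phi}Le^\Phi\ge-KJ(x^2+y+\varepsilon^2/x). \tag{17}
$$

Let $\mathbb Q$ be the law of the chain with rates $qe^{\Delta\Phi}$, and let $L^{\mathbb Q}$ be its generator. This is the usual exponential change of measure [20]. Up to a bounded stopping time $T$,

$$
\frac{d\mathbb P}{d\mathbb Q}=\exp\left(\Phi(0)-\Phi(T)+\int_0^Te^{-\Phi}Le^\Phi\,dt\right), \tag{18}
$$

where $\Phi(t)$ is the value at time $t$.

For constants $K_2,K_3$, define $x_*$ by $x_*^{\rho+1}=K_2\varepsilon^2$, and put $b(x)=\varepsilon+x^2/x_*$. Note that $\varepsilon\ll x_*\ll1$, so initially $bY\le2\Theta$. We stop when $x\ge x_*$, when $x\le K_1\varepsilon/10$, or when $bY\ge K_3\Theta$.

Until then $y\le K_3\varepsilon$. Thus $\varpi=x+y/x+\varepsilon^2/x^2$ is as small as we wish if $K_1$ is large compared with $K_3$. Appendix A gives

$$
\begin{aligned}
L^{\mathbb Q}x^i&=i\omega x^{i+1}(1+O(\varpi)) &&(i=-1,1,2),\\
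L^{\mathbb Q}(x^iY)&\le(i-\rho-2+O(\varpi))\,\omega x^{i+1}Y+K\theta x^i &&(i=0,2).
\end{aligned}\tag{19}
$$

Hence $L^{\mathbb Q}(x/x_*-\varepsilon/x)\ge kb$ and $L^{\mathbb Q}(bY)\le-kxbY+K\theta b$. The first inequality gives $\mathbb E_{\mathbb Q}\int b\,dt\le K$. The second then gives

$$
\mathbb E_{\mathbb Q}\bigl[(bY)_{\rm final}\bigr]+\mathbb E_{\mathbb Q}\int Jb\,dt\le K\Theta,
$$

with $K$ independent of $K_1,K_2,K_3$.

We can therefore fix $K_3$ so that the exit $bY\ge K_3\Theta$ has $\mathbb Q$-probability at most $1/8$. The same bound holds for the lower exit, because $1/x$ is a $\mathbb Q$-supermartingale. By Markov's inequality, with $\mathbb Q$-probability at least $1/2$ the population reaches $x_*$ with $bY<K_3\Theta$ and $\int Jb\,dt\le K\Theta$. Since $Jb\ge\Theta\varepsilon$, this takes time at most $K/\varepsilon$. We abandon the step after that time.

On this event, the integral in Eq. (18) is at least $-K\Theta$ by Eq. (17). Also

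$$
\Phi(0)-\Phi(T)\ge2\theta(\rho+1)\log(\varepsilon/x_*)-K\Theta\ge\log\chi-K\Theta.
$$

The event thus has $\mathbb P$-probability at least $e^{-K\Theta}\chi$. At its end, $xy\le K_3\varepsilon^2$. So Eq. (16) holds if we take $K_2=(K_3+1)/\iota$.

*Step 3: growth.* Start from a state satisfying Eq. (16), with $x=x_1$, and put $I=y/x^\rho$. We stop when $x\ge1-\eta_0$, when $x\le x_1/8$, or when $I\ge\iota_0$. Until then $y\le\iota_0x$. We fix $\iota_0$ so small that $R_{\rm C}=A(zp+yd)\ge kx$ and, if $\delta>c/2$, that $d\ge0$. The constants in this step do not depend on $\iota$.

For each fixed $i\ne0$ we have $Lx^i=ix^i(R_{\rm C}+O(\varepsilon^2/x))$. Since $\varepsilon^2/x^2\le64\iota$, this gives $L(x^i/i)\ge kx^{i+1}$ for small $\iota$. The case $i=-1$ shows that the mean duration is at most $K/\varepsilon$ and that the lower exit has probability at most $1/8$. The cases $i=\gamma_1,\,-2,\,-\rho-1$ give

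$$
\mathbb E\int(x^{1+\gamma_1}+\varepsilon^2/x)\,dt\le K,\qquad \mathbb E\int\mu x^{-\rho}dt\le K\iota. \tag{20}
$$

Furthermore,

$$
LI=I\bigl(R_{\rm D}-\rho R_{\rm C}+O(\varepsilon^2/x)\bigr)+O(\mu x^{-\rho})
\le K(x^{1+\gamma_1}+\varepsilon^2/x)I+K\mu x^{-\rho}.
$$

Here we used Eq. (13) and $y\le x^\rho$ if $\gamma>0$, and $d\ge0$ if $\gamma=0$. Thus $I\exp\bigl(-K\int(x^{1+\gamma_1}+\varepsilon^2/x)dt\bigr)$ starts below $\iota$ and has drift at most $K\mu x^{-\rho}$. By Eq. (20), optional stopping, and Markov's inequality, $I$ stays below $K\iota$ with probability at least $3/4$. We choose $\iota$ with $K\iota<\iota_0$. The step then ends at $x\ge1-\eta_0$ with probability at least $1/2$. ∎

### 3.4 The delay caused by defectors

We next prove that no other route to cooperation is essentially faster.

**Lemma 4.** *Let $\gamma$ be as in Eq. (1). From every state with $X=0$, $\mathbb E\tau\ge e^{-K\Theta}\varepsilon/(\mu\chi)$.*

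*Proof. Step 1: few cooperators.* Let $X_1=\lceil K_4\varepsilon M\rceil$, with $K_4\ge1$ a constant. We have $R_{\rm C}\le Kx$ everywhere, because $R_{\rm C}\le0$ when $f$ is small and $u\le Kx$ otherwise. Put $W_0=1-e^{-\Lambda\varepsilon X}$. For $X\le2X_1$ and large $\Lambda$,

$$
LW_0\le e^{-\Lambda\varepsilon X}\left[\Lambda\varepsilon(\theta+KxX)-k\Lambda^2\varepsilon^2X\right]\le\Lambda\varepsilon\theta=\Lambda\Theta\mu/\varepsilon. \tag{21}
$$

Also $W_0(2X_1)-W_0(X_1)\ge e^{-K\Theta}$. If $\gamma=0$, the lemma now follows from Dynkin's formula. From here on, let $\delta<c/2$.

*Step 2: more cooperators.* For all sufficiently small $x>0$ and all $y$,

$$
d\le-k,\qquad R_{\rm D}-\rho R_{\rm C}\ge ky-Kx^2. \tag{22}
$$

For small $u$, this follows from $d\le2\delta-c+O(u)$ and from Eq. (4), in which the terms linear in $x$ cancel by the definition of $\gamma$. For the remaining $u$, the ratio $f$ is small. Then $p,d\le-k$, so $R_{\rm D}-R_{\rm C}\ge k$ and $R_{\rm C}\le0$.

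Put $\zeta=x^{\gamma_1}+\varepsilon/x$. For constants $B_1,B_2\ge1$, define

$$
\ell_0=\frac{x^{-1}+\varepsilon^{-2}x^\rho}{2\omega(\rho+1)},\qquad
\ell_1=\frac{\zeta x^{-1}+(\varepsilon/x-x^{\gamma_1})\varepsilon^{-2}x^\rho}{2\omega(\rho+1)},\qquad \ell=\ell_0+B_1\ell_1,
$$

$$
\lambda=\frac1\ell,\qquad
\psi=2\theta\log\frac{x^{\rho+1}}{\varepsilon^2+x^{\rho+1}}-B_2\Theta\left(\frac{x^{\gamma_1}}{\gamma_1}-\frac\varepsilon x\right).
$$

We work on $K_4\varepsilon\le x\le x_0$. We choose $B_1$, then $B_2$, and finally $K_4$ so large and $x_0<1-\eta_0$ so small that $(B_1+B_2)\zeta$ is small. Since $|\ell_1|\le\zeta\ell_0$, with similar bounds for the derivatives, Eq. (14) holds with constants independent of these choices.

The operator $\mathcal D=\rho-x\,d/dx$ multiplies $x^i$ by $\rho-i$. Direct calculation gives

$$
\mathcal D\ell_0=\frac1{2\omega x},\qquad \gamma_1\zeta\ell_0\le\mathcal D\ell_1\le K\zeta\ell_0,\qquad x\psi'=\frac{\theta}{\omega x\ell_0}-B_2\Theta\zeta.
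$$

Also $\Theta y=\varepsilon^2\ell\cdot\lambda Y\le Kx\zeta\lambda Y$. By Eq. (13), the first two terms of Eq. (15) therefore satisfy

$$
R_{\rm C}x\psi'-\theta\lambda\le(KB_1-\omega B_2)\Theta x\zeta+KJx\zeta.
$$

By Eqs. (13) and (22), the bracket in Eq. (15) satisfies

$$
\begin{aligned}
R_{\rm D}+R_{\rm C}\frac{x\lambda'}\lambda-\frac\lambda2
&=(R_{\rm D}-\rho R_{\rm C})+\lambda\bigl(R_{\rm C}\mathcal D\ell-\tfrac12\bigr)\\
&\ge(kB_1-K)x\zeta+\bigl(k-KB_1\zeta-K\lambda/x\bigr)y.
\end{aligned}
$$

The first error term in Eq. (15) is $O(Jx\zeta)$. With the constants chosen in the order stated, we obtain

$$
Le^\Phi\le-e^\Phi\lambda Y\left[x\zeta+(k-K\lambda/x)y\right]. \tag{23}
$$

The right-hand side can be positive only if $\lambda\ge kx$ and $y\ge kx\zeta\ge k\varepsilon$. In that case, $t=\lambda Y/\Theta$ satisfies $x/\varepsilon\le Kt$ and $y\le K\varepsilon t$. The definition of $\psi$ gives

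$$
e^\Phi\le e^{\Theta}\chi\,(x/\varepsilon)^{2\theta(\rho+1)}e^{-\lambda Y}. \tag{24}
$$

At these states, then,

$$
Le^\Phi\le Ky\lambda Ye^\Phi\le K\varepsilon\chi\,\Theta e^{\Theta}\,t^2(Kt)^{2\theta(\rho+1)}e^{-\Theta t}\le\varepsilon\chi e^{K\Theta},
$$

where the last step maximizes over $t$.

This positive drift can be cancelled by adding a multiple of $f$. Equations (8) and (22) give $Lf\le-kxy/u+K\mu/\varepsilon$, and $xy/u\ge k\varepsilon$ at the states in question. For a large constant $K_5$, the positive function $W_1=e^\Phi+e^{K_5\Theta}\chi f$ thus satisfies

$$
LW_1\le e^{K\Theta}\chi\mu/\varepsilon\qquad(K_4\varepsilon\le x\le x_0). \tag{25}
$$

By Eq. (24), $W_1\le e^{K\Theta}\chi$ when $X=2X_1$. When $x$ first reaches $x_0$, we have $\psi\ge-K\Theta$ and $\lambda Y\le K\varepsilon^2M=K\Theta$, so $W_1\ge e^{-K\Theta}$.

*Step 3: joining the two ranges.* Choose $w_*=e^{K\Theta}\chi$ large enough that $w_*(W_0(2X_1)-W_0(X_1))\ge W_1$ whenever $X=2X_1$. Define a process that equals $w_*W_0(X)$ until $X$ reaches $2X_1$. It then equals $w_*W_0(X_1)+W_1$ until $X$ falls to $X_1$, then $w_*W_0(X)$ again, and so on.

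The process starts at $0$ and does not increase at a change of definition. By Eqs. (21) and (25), its drift is at most $e^{K\Theta}\chi\mu/\varepsilon$. It is at least $e^{-K\Theta}$ when $x$ first reaches $x_0$, which happens no later than $\tau$. Optional stopping proves the lemma. ∎

### 3.5 Classification of waiting times

We can now give the full result.

**Theorem.** *Assume Eq. (2), let the population evolve by Eq. (3), and fix $\eta_0\in(0,1)$. There are positive constants $k,K,M_0,\mu_0$, depending only on $n,r,c,\sigma,\delta,\beta,\eta_0$, such that the following hold for all $M\ge M_0$ and $0<\mu\le\mu_0$.*

*(a) The stationary distribution satisfies $\mathbb E_\pi[x]\ge1-K\mu-e^{-kM}$.*

*(b) If $\delta\ne c/2$, then with $\gamma=(c-2\delta)_+/((r-1)c-\sigma)$,*

$$
e^{-K(1+M\mu)}\,\frac{\mu^{-\gamma M\mu}}{\mu\sqrt M}\ \le\ \mathbb E\tau\ \le\ e^{K(1+M\mu)}\,\frac{\mu^{-\gamma M\mu}}{\mu\sqrt M}.
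$$

*The upper bound holds from every state, and the lower bound from every state without cooperators.*

*(c) If $\delta=c/2$, the lower bound holds with $\gamma=0$. The upper bound holds with any fixed $\gamma>0$, on which the constants then also depend.*

*Proof.* We have $\varepsilon/\mu=\sqrt\Theta/(\mu\sqrt M)$ and $\chi=\mu^{\gamma\theta}(1+1/\theta)^{\gamma\theta}$, where $1\le(1+1/\theta)^\theta\le e$. Parts (b) and (c) are therefore Lemmas 3 and 4.

For (a), take $\eta_0$ small and consider alternate visits to $\{x\ge1-\eta_0\}$ and $\{x<1-2\eta_0\}$. Lemmas 1 and 3 and the ergodic theorem give

$$
\pi(x<1-2\eta_0)\le\theta e^{-kM}\frac{e^{K\Theta}\varepsilon}{\mu\chi}
\le KM\exp\Bigl(-M\bigl[k-K\mu-\gamma\mu\log(1/\mu)\bigr]\Bigr),
$$

where we use $\gamma=1$ if $\delta=c/2$. For small $\mu_0$ and large $M_0$, this is at most $e^{-kM}$ with a smaller $k$. By stationarity and Eq. (9),

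$$
0=\mathbb E_\pi[LS]\le2\theta-k\,\mathbb E_\pi[S]+KM\,\pi(x<1-2\eta_0).
$$

Dividing by $M$ gives (a). ∎

For a population that starts without cooperators, the waiting times are classified as follows. We write $\asymp$ for equality up to constant factors as $M\to\infty$.

1. For $c/2<\delta<c$ and bounded $\theta=M\mu$, we have $\mathbb E\tau\asymp\sqrt M/\theta$.

2. For $\delta=c/2$ (so $n\ge3$) and fixed $\theta$, we have $\mathbb E\tau=M^{1/2+o(1)}$.

3. For $c/n<\delta<c/2$ and bounded $\theta$, we have $\mathbb E\tau\asymp M^{1/2+\gamma\theta}/\theta$.

4. For $c/n<\delta<c/2$ and fixed small $\mu$, the waiting time is exponential, with $M^{-1}\log\mathbb E\tau=\gamma\mu\log(1/\mu)+O(\mu)+o(1)$.

5. For $c/n<\delta<c/2$ and small $\mu_0$, the infimum of $\mathbb E\tau$ over $0<\mu\le\mu_0$ has order $\sqrt M\log M$. This order is attained at $\mu\asymp1/(M\log M)$. Indeed, for $\theta\le1$ we minimize the expression in item 3. For $\theta\ge1$, part (b) gives $\mathbb E\tau\ge\sqrt M\mu^{-\gamma\theta/2}\ge M^{(1+\gamma)/2}$.

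6. Under compulsory participation, $\mathbb E\tau\ge e^{kM}/\theta$ throughout $c/n<\delta<c$, by Lemma 1.

## 4 Discussion

Under the learning rule (3), the selection of cooperation asserted in [4] holds across the whole bi-stable range. It does not require exploration to be rare compared with the inverse population size. When a fixed number of players explore per unit time, the option to leave also reduces the waiting time from exponential to polynomial in $M$.

The penalty $c/n$ is enough for long-run selection, while the larger value $c/2$ governs its speed. In [4], the value $c/2$ appears as a bifurcation at the corner ${\rm N}_1=(1,1)$ of the $(f,z)$-square, where the eigenvalues are $c-2\delta$ and $(r-1)c-\sigma$. Below $c/2$, our $\gamma$ is the ratio of these eigenvalues. The intuition is that games are mostly played in pairs when participants are rare, so a lone defector pays only $2\delta$. If $2\delta<c$, a new enterprise succeeds only when it stays unusually free of defectors as it grows. Exploration supplies both the founders and the defectors, which explains why an intermediate rate is fastest. The optimal scale $1/(M\log M)$ is the one that Wu *et al.* [21] found for the validity of the rare-mutation approximation in games without coexistence.

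Some cases remain open. At $\delta=c/2$ we obtain the exponent of $M$ but not the exact order. For $\delta>c/2$ and large $M\mu$, the factor $e^{O(M\mu)}$ is not resolved. Our proofs also use the linear imitation rule and uniform exploration, and we have not treated rewards.

## Appendix A

We derive Eqs. (15) and (19). Put $\Phi_X=(x\psi'-x\lambda'Y)/X=O(J/X)$. By Eq. (14), each jump satisfies

$$
\Delta\Phi=\Phi_X\Delta X-\lambda\Delta Y+O\bigl(J|\Delta X|/X^2+\lambda|\Delta X\Delta Y|/X\bigr).
$$

These jumps are bounded, because $J/X=O(\varepsilon^2/x+y)$. Since $x\ge\varepsilon$, we have $\theta\le X$, so the switches that change $X$ have total rate $O(X)$. Among them, those between C and D have rate $O(xY+\theta)$. The switches between D and N have total rate $Yz+O(\theta)$.

From $LX=XR_{\rm C}+O(\theta)$ and $LY=YR_{\rm D}+\theta-3\mu Y$ we obtain

$$
L\Phi=R_{\rm C}(x\psi'-x\lambda'Y)-\lambda YR_{\rm D}-\theta\lambda+O(J\varepsilon^2/x).
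$$

It remains to add $\sum q(e^{\Delta\Phi}-1-\Delta\Phi)$. The switches between D and N contribute

$$
\tfrac12\lambda^2(Yz+O(\theta))(1+O(\lambda))=\tfrac12\lambda^2Y+O(Jx^2+\lambda^2yY).
$$

The others contribute $O(J^2/X+(xY+\theta)\lambda^2)$. Here $(xY+\theta)\lambda^2=O(Jx^2)$ and $J^2/X\le2J\varepsilon^2/x+2\lambda^2yY/x$. This proves Eq. (15).

Under $\mathbb Q$, the rates change by bounded factors, and $L^{\mathbb Q}g=Lg+\sum q(e^{\Delta\Phi}-1)\Delta g$. The same division of the switches gives

$$
L^{\mathbb Q}X=XR_{\rm C}+O(J),\qquad L^{\mathbb Q}Y=Y\bigl(R_{\rm D}-\lambda+O(xu)\bigr)+O(\theta).
$$

Taylor's formula then gives $L^{\mathbb Q}x^i=ix^i(R_{\rm C}+O(J/X))$. In the product rule for $x^2Y$, the cross term is $O((xY+\theta)x/M)$. Inserting Eq. (13) and $\lambda=2\omega(\rho+1)x$ proves Eq. (19).

## Appendix B

We show that, for $c/n<\delta<2c/3$ and all small $\mu>0$, the infinite-population equation, in which $\mu(1-3x_i)$ is added to the replicator dynamics, has an asymptotically stable equilibrium within $O(\sqrt\mu)$ of N. Orbits that start near it never reach cooperation.

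Put $b=c+\sigma$, $a'=a+c-2\delta$, and $b'=\sigma+\delta$. Write $(x,y)=\sqrt{\mu/(n-1)}\,(\xi_1,\xi_2)$ and rescale time. By Eq. (4), the vector field converges in $C^1$ on bounded sets, as $\mu\to0$, to

$$
\bigl(1+\xi_1(a\xi_1-b\xi_2),\ \ 1+\xi_2(a'\xi_1-b'\xi_2)\bigr).
$$

The polynomial $at^2-(b+a')t+b'$ is positive at $0$ and equals $3\delta-2c<0$ at $1$. Its smaller root $t$ therefore lies in $(0,1)$ and satisfies $at^2<b'$. Put $v=b-at$, so that $b'-a't=tv$. Then

$$
(1-t)v=c-\delta+(c-2\delta)t\ge(1-t)(c-\delta),
$$

and so $v\ge c-\delta>0$. The point $\xi_2=(tv)^{-1/2}$, $\xi_1=t\xi_2$ is an equilibrium. Its Jacobian has trace $\xi_2(c-\delta-(2+t)v)<0$ and determinant $2\xi_2^2v(b'-at^2)>0$. It is thus a hyperbolic sink, and it persists for small $\mu$ by the implicit function theorem.

## References

1. Hardin G (1968) The tragedy of the commons. Science 162:1243–1248
2. Ostrom E (1990) Governing the Commons. Cambridge University Press, New York
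3. Sasaki T, Brännström Å, Dieckmann U, Sigmund K (2012) The take-it-or-leave-it option allows small penalties to overcome social dilemmas. Proc Natl Acad Sci USA 109:1165–1169
4. Sasaki T (2014) The evolution of cooperation through institutional incentives and optional participation. Dyn Games Appl 4:345–362. Equation numbers refer to arXiv:1302.6742, February 2013
5. Hauert C, De Monte S, Hofbauer J, Sigmund K (2002) Volunteering as Red Queen mechanism for cooperation in public goods games. Science 296:1129–1132
6. Hauert C, De Monte S, Hofbauer J, Sigmund K (2002) Replicator dynamics for optional public good games. J Theor Biol 218:187–194
7. Fudenberg D, Imhof LA (2006) Imitation processes with small mutations. J Econ Theory 131:251–262
8. Hauert C, Traulsen A, Brandt H, Nowak MA, Sigmund K (2007) Via freedom to coercion: the emergence of costly punishment. Science 316:1905–1907
9. Sigmund K, De Silva H, Traulsen A, Hauert C (2010) Social learning promotes institutions for governing the commons. Nature 466:861–863
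10. Traulsen A, Hauert C, De Silva H, Nowak MA, Sigmund K (2009) Exploration dynamics in evolutionary games. Proc Natl Acad Sci USA 106:709–712
11. Chen X, Sasaki T, Brännström Å, Dieckmann U (2015) First carrot, then stick: how the adaptive hybridization of incentives promotes cooperation. J R Soc Interface 12:20140935
12. Duong MH, Han TA (2021) Cost efficiency of institutional incentives in finite populations. arXiv:2103.01131
13. Balabanova NA, Duong MH, Han TA (2025) Replicator-mutator dynamics for public goods games with institutional incentives. arXiv:2504.05961
14. Sandholm WH (2012) Stochastic imitative game dynamics with committed agents. J Econ Theory 147:2056–2071
15. Ellison G (2000) Basins of attraction, long-run stochastic stability, and the speed of step-by-step evolution. Rev Econ Stud 67:17–45
16. Kreindler GE, Young HP (2013) Fast convergence in evolutionary equilibrium selection. Games Econ Behav 80:39–67
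17. Bakhtin Y, Chen HB, Pajor-Gyulai Z (2022) Rare transitions in noisy heteroclinic networks. arXiv:2205.00326
18. Giacomin G, Merle M (2013) Weak noise and non-hyperbolic unstable fixed points: sharp estimates on transit and exit times. arXiv:1307.4255
19. Traulsen A, Claussen JC, Hauert C (2005) Coevolutionary dynamics: from finite to infinite populations. Phys Rev Lett 95:238701
20. Palmowski Z, Rolski T (2002) A technique for exponential change of measure for Markov processes. Bernoulli 8:767–785
21. Wu B, Gokhale CS, Wang L, Traulsen A (2012) How small are small mutation rates? J Math Biol 64:803–827
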